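# Which Objectives Can Bundled Stochastic Resource Auctions Implement with Posted Contracts?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bundled auction of Tang and Jain, independent generators report their output distributions, and an aggregator selects one generator per link to maximize an expectation. We ask which other objectives could take its place. We allow arbitrary output distributions and any continuous, strictly monotone functional of the bundle's supply distribution. We require posted contracts: a winner's bid affects his contract only through the selected bundle, and his most profitable options are exactly the aggregator's best ones. With one link, these contracts implement a large class that includes all expectiles. With two or more links, most of the class is lost. For bottleneck supply, and for total supply capped at the demand, only expected utility survives. For total supply without a common capacity bound, exactly two families survive: exponentially tilted expected utility, and an exceptional three-moment family with the geometry of confocal conics. We construct mechanisms for both. In the first two models, with two links of two players each, the lost objectives can be recovered by strictly incentive compatible mechanisms, but only with infinite menus of contracts.

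## I. Introduction

An aggregator who buys renewable power usually cares about more than its mean. Shortfalls must be covered at high prices, and surpluses may be worth little. The distributions needed to assess these risks are known only to the generators, who must be given a reason to disclose them.

Tang and Jain [1] introduced stochastic resource auctions for this purpose. Each generator bids a distribution, and each winner's payment is settled once his output is observed. Their stochastic VCG (SVCG) and stochastic shortfall penalty (SSP) mechanisms select the generator with the largest $\mathbb E[h(X)]$. Their bundled SVCG (BSVCG) mechanism does the same for a bundle with one generator on each of several links.

In these auctions a generator values winning only for the payment it brings. The designer therefore chooses the bidders' valuations, and is not confined to the affine maximizers of Roberts' theorem [2]. *How much does this freedom allow? Which attitudes toward supply risk can an auction of this form implement?*

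In this paper, we answer the question for three ways of combining outputs. The main constraint is that a winner's bid also selects his partners. The contracts must make him rank possible partners as the aggregator does, whatever his own distribution is.

#### Literature Survey

Payments contingent on observed performance were used by Porter et al. [3]. The closest characterization we know is that of Zhao, Ramchurn and Jennings [4], who show that a particular Groves-type payment formula is ex post truthful exactly when valuations are multilinear in the success probabilities. We leave the formula free, and find implementable objectives that are not multilinear. Dahlin and Jain [5] study a risk-averse system operator, but with price-taking participants.

For a single agent, Lambert and Shoham [6] characterize the finite partitions of distributions that contracts can elicit; see also [7]. Gilboa and Schmeidler [8] derive linear representations from related convexity conditions and a diversity axiom. In our problem, one objective generates a partition for every profile of opposing bids, and all of these must be elicitable.

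The objectives that arise with one link are the betweenness preferences of Dekel [9] and Chew [10]. Our tilted objectives are Chew's weighted utilities [11] with exponential (Esscher) weights. Mu, Pomatto, Strack and Tamuz [12] determine the monotone betweenness statistics that are *additive* over independent sums. These are the mean and normalized logarithms of ratios of two exponential moments, all of which are tilted objectives. Additivity makes the ranking of partners independent of one's own distribution. We need only the much weaker condition that the distributions favoring one partner over another form a half-space.

Section II states the problem, and Section III records the single-link benchmark. Sections IV and V contain the characterizations. Section IV also shows that the bundled SSP mechanism of [1] needs a correction. The proofs are collected in the Appendix.

## II. Posted-Contract Auctions: Problem Statement

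There are $L$ links, with $N_l\ge2$ risk-neutral players on link $l$. Outputs are independent and take values in a set $\Omega$. A *bundle* consists of one player per link, and its supply is $S=X_1\oplus\cdots\oplus X_L$. We consider three models, each with a neutral element $\iota$.

| Model | $\Omega$ | $x\oplus y$ | $\iota$ |
|---|---|---|---|
| Bottleneck supply | $[0,1]$ | $\min\{x,y\}$ | $1$ |
| Capped supply | $[0,1]$ | $\min\{x+y,1\}$ | $0$ |
| Total supply | $[0,\infty)$ | $x+y$ | $0$ |

The first is the route capacity of [1, Sec. IV-D]. The second describes generators serving a unit demand.

A player's *type* is the distribution of his output. The type space $\Theta$ consists of all compactly supported probability measures on $\Omega$. We write $\delta_x$ for a point mass, $F\oplus G$ for the law of $X\oplus Y$ with independent $X\sim F$ and $Y\sim G$, and $\langle u,F\rangle=\int u\,dF$.

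**Definition 1.** An *objective* is a map $\rho:\Theta\to\Omega$ that is strictly increasing in first-order stochastic dominance, is weakly continuous on the types supported in any fixed bounded interval, and satisfies $\rho(\delta_x)=x$.

The last condition only expresses the objective as a certainty equivalent. We call $\rho$ an *expectation objective* if $h(\rho(F))=\langle h,F\rangle$ for some continuous, strictly increasing $h$.

The *value* of a bundle is $\rho$ of its reported supply distribution, and the auctioneer selects a bundle of highest value. Losers receive zero. A winner receives a *contract* $u:\Omega\to\mathbb R$, Borel and bounded on bounded sets, which gives his net payment as a function of his output.

Fix a player and the bids of the others. His *options* are the bundles that contain him, together with the option of losing. The value of losing is the highest value of a bundle without him, which is the value of the marginal losers in the terminology of [1].

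**Definition 2.** An objective is *implementable by posted contracts* if the following holds for every player and every profile of the others' bids. A contract can be attached to each option, with the zero contract attached to losing, so that for every $F\in\Theta$ the options of highest expected payment under $F$ are exactly the options of highest value when he bids $F$.

One inclusion makes truthful bidding dominant however ties are broken. The other makes a misreport strictly unprofitable if it leads to an inferior option. Some such strictness is needed, since paying nothing is always weakly incentive compatible.

The BSVCG mechanism has this form. If the marginal losers have value $c$, it attaches the contract

$$u(x)=\int h(x\oplus y)\,dG(y)-h(c) \tag{1}$$

to a bundle in which the partners' combined supply has law $G$. Its expected payment is $h(\rho(F\oplus G))-h(c)$, so it implements every expectation objective.

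## III. Auctions with a Single Link

A *level* is a point of the interior of $\Omega$. We call $\rho$ *identifiable* if for each level $c$ there is a contract $V_c$ with

$$\operatorname{sgn}\langle V_c,F\rangle=\operatorname{sgn}(\rho(F)-c)\qquad\text{for all }F\in\Theta. \tag{2}$$

This is the implicit utility representation of [9], [10].

**Proposition 1.** For $L=1$, an objective is implementable by posted contracts if and only if it is identifiable. Identifiability is necessary for every $L$. Each $V_c$ is strictly increasing and unique up to a positive factor. With the normalization $V_c(0)=-1$, the function $V_c(x)$ is jointly continuous in $(c,x)$.

**Example 1.** Suppose that a surplus over a commitment $c$ is sold at price $\alpha>0$, and a shortfall is covered at price $\beta>\alpha$. The commitment at which imbalances break even on average is an expectile [13]. It is identifiable, with

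$$V_c(x)\propto\alpha(x-c)^+-\beta(c-x)^+.$$

It is not an expectation objective, since the kink moves with $c$.

**Remarks.** Proposition 1 is elementary and serves as our benchmark. It also explains the relation between SVCG and SSP. Every posted contract for an expectation objective is $\lambda[h(x)-h(c)]$ with $\lambda>0$, and the two mechanisms are two choices of $\lambda$.

## IV. Bundled Auctions for Bottleneck and Capped Supply

### A. The Implementable Objectives

**Theorem 1.** Consider bottleneck or capped supply, with any $L\ge2$ and any $N_l\ge2$. An objective is implementable by posted contracts if and only if it is an expectation objective.

**Remarks.** In these models, no posted-contract mechanism implements an objective beyond the reach of BSVCG. The independence axiom of expected utility is forced on the aggregator by the generators' incentives.

### B. Extension to Larger Menus

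One might try to escape Theorem 1 by offering a few more contracts. Consider, then, mechanisms that select a bundle of highest value, pay losers zero, and let a winner's contract depend on all bids in any way. A player's *menu* is the set of contracts he can obtain by varying his bid, with the other bids fixed.

Call such a mechanism *strictly incentive compatible* if truthful bidding is dominant and, whenever bids $F$ and $F'$ lead to unique and different optimal bundles, type $F$ strictly prefers bidding $F$ to bidding $F'$. No strictness is required at ties.

**Theorem 2.** Consider bottleneck or capped supply with $L=N_1=N_2=2$. Let $\rho$ be identifiable but not an expectation objective. Then:

(i) there is a strictly incentive compatible mechanism for $\rho$;

(ii) in every such mechanism, each player faces an infinite menu at some profile of the others' bids.

Thus the expectile of Example 1 needs one contract when there is one link, and infinitely many when there are two.

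### C. The Bundled Shortfall Penalty Mechanism

The bundled SSP (BSSP) mechanism of [1, Sec. IV-D] multiplies (1) by a penalty price that depends on the partners. For bottleneck supply with $h(s)=s$, this price is $\lambda=m/(m-c)$, where $m$ is the mean of $G$. The mechanism is stated there to be incentive compatible, but a winner can profit by changing his partner.

**Example 2.** On link 1, a player has type $\delta_{0.7}$ and his rival bids $\delta_{0.25}$. On link 2, the bids are $G=\delta_{0.5}$ and $G'=0.2\,\delta_0+0.8\,\delta_1$. Then $c=0.25$.

A truthful bid pairs him with $G'$, since $0.56>0.5$. His expected payment is $\frac{16}{11}(0.56-0.25)<0.46$. The bid $\delta_{0.5}$ pairs him with $G$, since $0.5>0.4$, and earns $2(0.5-0.25)=0.5$.

Incentive compatibility is restored by using the same $\lambda>0$ for all of a player's options.

## V. Bundled Auctions for Total Supply

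For total supply, there are implementable objectives that BSVCG does not cover. Write $e_a(x)=e^{ax}$.

### A. The Tilted BSVCG Mechanism

An objective is *tilted* if, for some $a\in\mathbb R$ and some continuous, strictly increasing $h$,

$$h(\rho(F))=\frac{\mathbb E[h(S)e^{aS}]}{\mathbb E[e^{aS}]},\qquad S\sim F. \tag{3}$$

For instance, ranking bundles by $\mathbb E[v(S)]/\mathbb E[e^{-S}]$ gives a tilted objective for every continuous, strictly increasing $v\ge0$.

With $G$ and $c$ as in (1), the tilted BSVCG mechanism posts

$$u(x)=e^{ax}\left[\frac{\int h(x+y)e^{ay}\,dG(y)}{\int e^{ay}\,dG(y)}-h(c)\right].$$

Its expected payment is

$$\langle u,F\rangle=\langle e_a,F\rangle\,\big[h(\rho(F\oplus G))-h(c)\big]. \tag{4}$$

The first factor depends on the player's private type, but it is positive and common to all his options. Hence these contracts implement $\rho$.

### B. Confocal Objectives

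**Definition 3.** An identifiable objective is *confocal* if there are linearly independent continuous functions $\phi=(\phi_1,\phi_2,\phi_3)^T$ and invertible symmetric $3\times3$ matrices $M_c$ such that

$$V_c(x+y)=\phi(x)^TM_c\,\phi(y)\qquad\text{for all levels }c\text{ and all }x,y\ge0, \tag{5}$$

and all the inverses $M_c^{-1}$ lie in one two-dimensional linear space.

The name comes from confocal conics, whose inverse matrices also lie in a two-dimensional space.

**Example 3.** Rank bundles by the positive solution $\tau$ of

$$\mathbb E[e^{S}]=\tau+\frac{\tau}{1+\tau}\,\mathbb E[e^{-S}].$$

The right side increases from $0$ to $\infty$ in $\tau$. So the solution is unique, and it is continuous and strictly increasing in the law of $S$. Its certainty equivalent is an objective with

$$V_c(x)\propto\frac{e^x}{\tau}-1-\frac{e^{-x}}{1+\tau},\qquad \tau=\tau(\delta_c).$$

For $\phi(x)=(e^x,1,e^{-x})^T$ we get $M_c^{-1}\propto\operatorname{diag}(\tau,-1,-1-\tau)$, so the objective is confocal. It is not tilted. Indeed, its functions $V_c$ span three dimensions, whereas those of (3) lie in $\operatorname{span}\{he_a,e_a\}$.

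### C. The Implementable Objectives

**Theorem 3.** Consider total supply, with any $L\ge2$ and any $N_l\ge2$. An objective is implementable by posted contracts if and only if it is tilted or confocal.

**Remarks.** 1. No smoothness or parametric form is assumed. Both the exponential weight and the number three follow from the incentive constraints.

2. The confocal mechanism does not use a VCG formula. The regions of $\Theta$ on which the different partners are optimal are arranged in a tree, and the contracts are constructed along its edges.

3. The necessity proof uses only (2) and Lemma 1 below, so it is also a statement about choice under risk. Suppose that an identifiable objective chooses between any two gambles according to the sign of a linear function of the law of an independent background risk. Then it is tilted or confocal.

## VI. Conclusion

We have characterized the continuous, strictly monotone objectives that posted contracts implement in three models of bundled supply. Expected utility is the only possibility for bottleneck and capped supply. Total supply admits exactly the tilted and confocal objectives.

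Our necessity arguments use the full type space. They do not cover parametric families of distributions, uncapped total supply under a common capacity bound, or objectives that depend on more than the law of the combined supply. These cases remain open.

## Appendix

### Proof of Proposition 1

Let a player's rivals on his own link bid $\delta_c$, and let all players on other links bid $\delta_\iota$. Every bundle containing him has value $\rho(F)$, and losing has value $c$. The contract of any such bundle therefore satisfies (2).

Conversely, for $L=1$, post $V_c$ when the marginal loser has value $c$. If $c$ is an endpoint of $\Omega$, post $x-c$.

Now normalize $V_c(0)=-1$. For $x\ge c$, there is a unique $p\in(0,1]$ with $\rho((1-p)\delta_0+p\delta_x)=c$, and (2) gives $V_c(x)=(1-p)/p$. For $x\le c<b$, there is a unique $q\in[0,1)$ with $\rho((1-q)\delta_x+q\delta_b)=c$, and $V_c(x)=-qV_c(b)/(1-q)$.

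By uniqueness and compactness, $p$ and $q$ are continuous in $(c,x)$. By strict monotonicity of $\rho$, they are strictly decreasing in $x$. The remaining assertions follow. ∎

### Preliminary Lemmas

From now on $\rho$ is identifiable and $V_c(0)=-1$. The only zero of $V_c$ is $c$, so the functions $V_c$ are pairwise non-proportional. A *plane* is a two-dimensional linear space. The letters $\mu,\nu$ denote finitely supported signed measures on $\Omega$. Put

$$V_c[\mu](x)=\int V_c(x\oplus y)\,d\mu(y),\qquad P_c(\mu,\nu)=\operatorname{span}\{V_c[\mu],V_c[\nu]\},$$

and use the same notation for types. Then $\langle V_c[G],F\rangle$ has the sign of $\rho(F\oplus G)-c$.

Let $E_c$ be the space of all $V_c[\mu]$. It contains $V_c=V_c[\delta_\iota]$. Its dimension $r(c)$ is the rank of the kernel $V_c(x\oplus y)$, and we call it the rank of $V_c$, or of the level $c$. Minors are continuous in $c$, so each set $\{c:r(c)\ge k\}$ is open.

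A *comparison function* for $(G,G')$ is a contract $\ell$ with

$$\operatorname{sgn}\langle\ell,F\rangle=\operatorname{sgn}\big(\rho(F\oplus G')-\rho(F\oplus G)\big)\qquad\text{for all }F\in\Theta.$$

**Lemma 1.** If $\rho$ is implementable by posted contracts with $L\ge2$, every pair of types has a comparison function.

*Proof.* Let a player's rivals on link 1 bid $\delta_0$. On link 2, let one player bid $G$ and the rest $G'$. Let everyone else bid $\delta_\iota$. Take one bundle pairing him with $G$ and one pairing him with $G'$. For every $F$, at least one of them has highest value. The difference of their contracts is therefore a comparison function. ∎

A set *positively spans* $\mathbb R^k$ if its nonnegative combinations fill $\mathbb R^k$.

**Lemma 2.** Let $v_1,\dots,v_k$ be contracts such that the values of $v=(v_1,\dots,v_k)$ positively span $\mathbb R^k$. If $\langle\ell,F\rangle=0$ for all types with $\langle v,F\rangle=0$, then $\ell\in\operatorname{span}\{v_1,\dots,v_k\}$.

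*Proof.* Let $\mu=\mu^+-\mu^-$ annihilate $v$. Choose $\nu\ge0$ with $\langle v,\nu\rangle=-\langle v,\mu^+\rangle$. Both measures $\mu^\pm+\nu$ are nonnegative and annihilate $v$, so they annihilate $\ell$. Thus $\langle\ell,\mu\rangle=0$ for every such $\mu$, which proves the claim. ∎

We say that $(G,G')$ *straddles* $c$ if the vectors $(V_c[G](x),V_c[G'](x))$, $x\in\Omega$, positively span $\mathbb R^2$. Finitely many $x$ witness this. Hence it is an open condition on $(c,G,G')$, for types supported in a fixed bounded interval.

**Lemma 3.** If $r(c)\ge3$, some pair of finitely supported types straddles $c$.

*Proof.* Choose a finite subset of $\Omega$ on which the matrix $A=(V_c(x\oplus y))$ has rank at least 3 and entries of both signs. By continuity, there are strictly positive vectors $p,q_0$ with $p^TAq_0=0$.

The subspace $\{q:p^TAq=0\}$ is then spanned by its strictly positive vectors, and its image under $A$ has dimension at least 2. So it contains strictly positive $q,q'$ with $Aq,Aq'$ independent. The rows of $(Aq,Aq')$ span $\mathbb R^2$, and their combination with the positive weights $p$ vanishes. Hence they positively span $\mathbb R^2$. Normalize $q$ and $q'$ to obtain the types. ∎

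**Lemma 4.** Suppose that every pair of types has a comparison function, and let $r(c_0)\ge3$. There is an open interval $I\ni c_0$ of levels of rank at least 3 with the following property. For all $c_1,c_2,c_3\in I$ and all $\mu,\nu$, the three spaces $P_{c_k}(\mu,\nu)$ share a nonzero element, unless one of them has dimension less than 2. In particular, for $c,c'\in I$,

$$V_c[\mu],\ V_c[\nu],\ V_{c'}[\mu],\ V_{c'}[\nu]\quad\text{are linearly dependent for all }\mu,\nu. \tag{6}$$

*Proof.* If $(G,G')$ straddles $c$, then $\rho(F\oplus G')>c>\rho(F\oplus G)$ for some $F$, so its comparison function $\ell$ is nonzero. Also $\langle\ell,F\rangle=0$ whenever both values equal $c$. By Lemma 2, $\ell\in P_c(G,G')$. The same $\ell$ serves for every level that the pair straddles.

Take $(G_0,G_0')$ from Lemma 3. Let $I$ be an open interval around $c_0$ of levels of rank at least 3 that this pair straddles. Fix $c_1,c_2,c_3\in I$ and put $z_k=\alpha_kV_{c_k}[\mu]+\beta_kV_{c_k}[\nu]$. The asserted property says that the linear system $z_1=z_2=z_3$ has a nonzero solution $(\alpha,\beta)\in\mathbb R^6$. Equivalently, all its $6\times6$ minors vanish.

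Consider measures on any finite set containing the supports of $G_0$ and $G_0'$. The minors are polynomials in the weights of $\mu$ and $\nu$. By the first paragraph and rescaling, they vanish for all strictly positive pairs near $(G_0,G_0')$. These form a nonempty open set, so the minors vanish identically. Taking $c_2=c_3$ gives (6). ∎

By a *weight* we mean the constant $1$ in the bottleneck and capped models, and any $e_a$ in the total supply model.

**Lemma 5.** Every level has rank at least 2. If $c\ne c'$ satisfy (6) and $\dim(E_c+E_{c'})\ge4$, then $V_{c'}=\kappa V_c+tw$ for some weight $w$ and some $\kappa,t\ne0$.

*Proof.* First, a continuous function $v$ of rank one is a multiple of a weight. Its $2\times2$ minors give $v(x\oplus y)v(\iota)=v(x)v(y)$. Thus $v(\iota)\ne0$, and $w=v/v(\iota)$ satisfies $w(x\oplus y)=w(x)w(y)$ and $w(\iota)=1$.

- For bottleneck supply, $w=w^2$, so $w\equiv1$ by continuity.
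- For capped supply, $w(1)=w(1/n)^n\neq0$ for large $n$. Then $w(1)=w(1)w(x)$ gives $w\equiv1$.
- For total supply, Cauchy's equation gives $w=e_a$.

Since $V_c$ changes sign, $r(c)\ge2$.

Write $A\mu=V_c[\mu]$ and $B\mu=V_{c'}[\mu]$. By (6), any two planes of the form $\operatorname{span}\{A\mu,B\mu\}$ meet nontrivially. Pairwise intersecting projective lines are concurrent or coplanar. So, if there are such planes, they either share a nonzero vector or lie in one three-dimensional space.

In the latter case, take $\mu_0$ with $A\mu_0,B\mu_0$ independent. Considering $\mu_0+\varepsilon\nu$ for small $\varepsilon$ shows that every $A\nu$ and $B\nu$ lies in that space, contrary to the hypothesis. Hence there is a vector $z$, possibly zero, such that the maps $\bar A,\bar B$ induced modulo $z$ have $\bar A\mu,\bar B\mu$ dependent for every $\mu$.

Their images together span at least three dimensions, so one of them has rank at least 2. The conclusion is symmetric in $c,c'$, so suppose it is $\bar A$. Where $\bar A\mu\ne0$, write $\bar B\mu=\kappa(\mu)\bar A\mu$. If $\bar A\mu,\bar A\nu$ are independent, evaluating at $\mu+\nu$ gives $\kappa(\mu)=\kappa(\nu)$. Dependent pairs are compared through a third measure. Thus $\kappa$ is constant, and $\bar B=\kappa\bar A$ by linearity.

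The nonzero function $V_{c'}-\kappa V_c$ therefore has rank one. Finally, $\kappa\ne0$ because $r(c')\ge2$. ∎

**Lemma 6.** If all $V_c$ lie in a plane containing a weight $w$, then $h(\rho(F))=\langle hw,F\rangle/\langle w,F\rangle$ for some continuous, strictly increasing $h$.

*Proof.* Fix a level $c_1$ and put $h=V_{c_1}/w$. Since $V_c(c)=0$, we have $V_c=\kappa_c\,w\,(h-h(c))$. Here $\kappa_{c_1}=1$, and evaluation at $c_1$ shows that $\kappa_c>0$ for $c\ne c_1$. Thus $h(x)-h(c)$ has the sign of $x-c$, so $h$ is strictly increasing. The formula follows from (2) when $\rho(F)$ is a level. Otherwise $F$ is a point mass at an endpoint, and the formula is immediate. ∎

### Proof of Theorem 1

Sufficiency is given by (1). For necessity, we first note that every level has infinite rank. For bottleneck supply, $V_c(\cdot\oplus y)$ increases strictly up to $y$ and is then constant. For capped supply, the same holds with $1-y$ in place of $y$. Such functions with distinct positive breakpoints are independent, as one sees just below the largest breakpoint.

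Lemmas 1, 4 and 5 now show that $\operatorname{span}\{V_c,1\}$ is locally constant in $c$. It is therefore constant, and Lemma 6 applies with $w=1$. ∎

### Proof of Theorem 2

(i) We use the standard construction of truthful payments from the tangents of a convex function; see [7]. Fix a player and the other bids. Let $K$ be the set of his types for which losing has highest value. It is compact and contains $\delta_0$. It is convex by (2), or directly if the value of losing is $0$ or $1$.

Embed $\Theta$ in Hilbert space by $m(F)=(2^{-k}\langle x^k,F\rangle)_{k\ge1}$. This map is affine, continuous and injective, and $\|m(F)\|^2\le1/3$. Let $d(z)$ be the distance from $z$ to $m(K)$. On the open unit ball, define the differentiable function

$$U(z)=\frac{d(z)^2}{1-\|z\|^2}.$$

For $s\ge0$ and $t>0$, the function $s^2/t$ is convex and nondecreasing in $s$, and it is strictly decreasing in $t$ when $s>0$. Also $d$ is convex and $1-\|z\|^2$ is strictly concave. Hence $U$ is convex, and it is strictly convex along segments on which $d>0$.

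For a bid $F'$ with $z'=m(F')$, assign the contract

$$u(x)=U(z')+\nabla U(z')\cdot(m(\delta_x)-z').$$

This is zero if $F'\in K$, so losers receive zero. Its expectation under $F$ is at most $U(m(F))$, with equality for $F'=F$. If $F'\ne F$ and either type is outside $K$, the inequality is strict. Two bids with unique and different optimal bundles cannot both lie in $K$. The mechanism is therefore strictly incentive compatible.

(ii) Suppose that some player, say on link 1, always faces a finite menu. Put $\Pi_c=\operatorname{span}\{V_c,1\}$. We show that $\Pi_c$ is constant near any level $c_0$. Lemma 6 then makes $\rho$ an expectation objective, a contradiction.

Let $c,c'$ be rational levels with $\Pi_c\ne\Pi_{c'}$. All ranks are infinite, so (6) fails by Lemma 5. Hence, at some four points of $\Omega$, the determinant $D(\mu,\nu)$ of the four functions in (6) is not identically zero. It is polynomial in the weights and homogeneous in each measure, so it is nonzero at some pair of types. It is also weakly continuous and polynomial along segments. Thus $\{D\ne0\}$ is open and dense in the compact metrizable space $\Theta^2$.

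By Baire's theorem and Lemma 3, some pair $(G,G')$ lies in all these sets and straddles every level in an open interval $I\ni c_0$. For rational $c,c'\in I$ we then have

$$P_c(G,G')\cap P_{c'}(G,G')\ne\{0\}\quad\Longrightarrow\quad\Pi_c=\Pi_{c'}. \tag{7}$$

Let the player's rival bid $\delta_0$, and let the bids on link 2 be $G$ and $G'$. Let $\mathcal D$ be the finite set of nonzero differences of contracts in his menu.

Fix $c\in I$. The functions $V_c[G]$ and $V_c[G']$ are nondecreasing and take negative values, so both bundles without him have value below $c$. Let $Z_c$ be the nonempty convex set of types with $\rho(F\oplus G)=\rho(F\oplus G')=c$.

By straddling, each $F\in Z_c$ can be approached along a segment of types whose unique optimal bundle pairs him with $G'$. It can also be approached along one whose unique optimal bundle pairs him with $G$. Along subsequences, these types receive fixed contracts $u'$ and $u$, respectively. Strictness gives $u'\ne u$. Passing to the limit in the two incentive constraints gives $\langle u'-u,F\rangle=0$.

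Thus $Z_c$ is covered by the finitely many hyperplanes defined by $\mathcal D$. Being convex, it lies in one of them. By Lemma 2, $P_c(G,G')$ contains an element of $\mathcal D$.

By (7), $\Pi_c$ takes only finitely many values $\Pi$ at rational $c\in I$. The corresponding sets $\{c\in I:V_c\in\Pi\}$ are closed in $I$ and disjoint, and by density they cover $I$. Since $I$ is connected, there is only one. ∎

### Proof of Theorem 3: Necessity

By Lemma 1, every pair of types has a comparison function.

*Step 1: if some level has rank at least 4, then $\rho$ is tilted.*

Let $I$ be an interval as in Lemma 4 that contains a level $c_1$ of rank at least 4. For $c,c'\in I\setminus\{c_1\}$, Lemma 5 gives

$$V_c=\kappa V_{c_1}+te_a,\qquad V_{c'}=\kappa'V_{c_1}+t'e_{a'},$$

with all four coefficients nonzero. We claim that $a=a'$.

Suppose not. The shift-invariant space $E_c+E_{c'}$ contains $\kappa'te_a-\kappa t'e_{a'}$. It therefore contains $e_a$, $e_{a'}$ and $E_{c_1}$, and has dimension at least 4. By Lemma 5, some combination of $V_c$ and $V_{c'}$ has rank one. The coefficient of $V_{c_1}$ in this combination must vanish, since otherwise $r(c_1)\le3$. The combination is then a nonzero multiple of $\kappa'te_a-\kappa t'e_{a'}$, which has rank 2. This proves the claim.

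So all $V_c$ with $c\in I$ lie in one plane $\Pi=\operatorname{span}\{V_{c_1},e_a\}$. Let $J\supset I$ be the largest interval of levels on which $V_c\in\Pi$. It is closed in $(0,\infty)$.

On $J$, each $V_c$ is proportional to $V_{c_1}+te_a$, with different $t$ for different $c$. This is a rank-one perturbation, so $r(c)\ge3$ on $J$. Each $4\times4$ minor is affine in $t$, and one is nonzero at $t=0$. Hence $r(c)\ge4$ on $J$ with at most one exception.

If $J$ had an endpoint in $(0,\infty)$, the interval that Lemma 4 provides around it would contain a level of rank at least 4. By the argument above, all its $V_c$ would lie in one plane. That plane shares two independent functions with $\Pi$, so it equals $\Pi$, contradicting maximality. Thus $J=(0,\infty)$, and Lemma 6 applies.

For the remaining steps, assume that $r(c)\le3$ for all $c$. We use a standard fact (cf. [14]). Let $E$ be a finite-dimensional space of continuous functions on $[0,\infty)$ that is invariant under $v\mapsto v(\cdot+y)$ for $y\ge0$. Then its elements are analytic, and it has finitely many invariant subspaces. Indeed, the shifts form a continuous matrix semigroup whose generator is differentiation. So $E$ is the solution space of a differential equation with constant coefficients, and its invariant subspaces correspond to the real monic divisors of the characteristic polynomial.

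*Step 2: if $c\ne c'$, then every $V_{c''}$ lies in $E_c+E_{c'}$.*

Take $0<\varepsilon<\min\{c,c',c''\}$, and let $\mu$ be supported in $[0,\varepsilon]$ and annihilate $E_c+E_{c'}$. By shift invariance, $V_c[\mu]=V_{c'}[\mu]=0$.

Fix $x\in(c''-\varepsilon,c'')$. By continuity, there is a type $G$ on $[0,\varepsilon]$ that charges every atom of $\mu$ and has $\rho(\delta_x\oplus G)=c''$. Let $G'$ be the normalization of $G+\eta\mu$ for a small $\eta>0$, and let $\ell$ be a comparison function for $(G,G')$.

The function $V_c[G]$ takes both signs, and $V_c[G']$ is a positive multiple of it. By Lemma 2, $\ell$ is a multiple of $V_c[G]$. Likewise, it is a multiple of $V_{c'}[G]$. These two functions have different zeros, so $\ell=0$.

Consequently $\rho(\delta_x\oplus G')=c''$, which gives $V_{c''}[\mu](x)=0$. This holds on an interval of $x$, and hence at $x=0$ by analyticity. Thus every such $\mu$ annihilates $V_{c''}$. It follows that $V_{c''}$ agrees with an element of $E_c+E_{c'}$ on $[0,\varepsilon]$, and therefore everywhere.

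*Step 3: reduction to a single space.*

By Step 2, all $E_c$ are invariant subspaces of one finite-dimensional space. There are finitely many of these, so two distinct levels have the same space $E$. By Step 2 again, every $V_c$ lies in $E$.

If $\dim E=2$, the characteristic roots are real, since $V_c$ has only one zero. Then $E$ contains some $e_a$, and $\rho$ is tilted by Lemma 6.

Suppose that $\dim E=3$. No two levels of rank 2 have the same space, since by Step 2 that space would contain $E$. Hence the set $B$ of levels of rank 2 is finite. Let $\phi$ be a basis of $E$. The kernel $V_c(x+y)$ is symmetric and lies in $E$ in each variable. So (5) holds with symmetric matrices $M_c$ of rank $r(c)$, continuous in $c$.

*Step 4: on each component of $(0,\infty)\setminus B$, the matrices $M_c^{-1}$ span a plane.*

Define $T_y$ by $\phi(x+y)=T_y\phi(x)$. Expanding $V_c(x+y+z)$ in two ways gives $T_y^TM_c=M_cT_y$. Thus $M_c^{-1}T_y^T=T_yM_c^{-1}$ for $c\notin B$.

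Take $c_1,c_2,c_3$ in an interval from Lemma 4, and put $n=M_{c_1}\phi(0)$. The vectors $T_y^Tn=M_{c_1}\phi(y)$ span $\mathbb R^3$. Choose $\mu,\nu$ so that $\langle\phi,\mu\rangle$ and $\langle\phi,\nu\rangle$ span $n^\perp$.

In the basis $\phi$, the space $P_{c_k}(\mu,\nu)$ is the plane $M_{c_k}n^\perp$, with normal $M_{c_k}^{-1}n$. By Lemma 4, the three normals are dependent. So some nontrivial combination $C$ of the $M_{c_k}^{-1}$ satisfies $Cn=0$. Then $CT_y^Tn=T_yCn=0$ for all $y$, and $C=0$.

Any three nearby inverses are thus dependent, while any two distinct ones are independent. Their span is a locally constant plane, which proves the step. If $B$ is empty, $\rho$ is confocal.

*Step 5: if $B$ is nonempty, then $\rho$ is tilted.*

Let $J$ be a component with an endpoint $c^*\in B$, and let $\mathcal N$ be its plane from Step 4. For $c\in J$, the adjugate $\det(M_c)M_c^{-1}$ lies in $\mathcal N$. By continuity, so does the adjugate $R$ of $M_{c^*}$, which has rank one.

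Fix $c_0\in J$ and put $M=M_{c_0}$. For $c\in J$ we have $M_c^{-1}=\alpha M^{-1}+\beta R$ with $\alpha\ne0$. The Sherman–Morrison formula gives $M_c\in\operatorname{span}\{M,MRM\}$.

Hence the $V_c$ with $c\in J$ span a plane that contains a function of rank one, and thus some $e_a$. By continuity, this plane is $\operatorname{span}\{V_{c^*},e_a\}$. We have $e_a\notin E_{c^*}$, because the levels in $J$ have rank 3. Every $\kappa V_{c^*}+te_a$ with $\kappa t\ne0$ therefore has rank 3, so $J$ has no second endpoint in $B$.

It follows that $B=\{c^*\}$. The two components give exponentials $e_a,e_{a'}\in E\setminus E_{c^*}$. The unit shift acts on the line $E/E_{c^*}$ both by $e^a$ and by $e^{a'}$, so $a=a'$. All $V_c$ now lie in $\operatorname{span}\{V_{c^*},e_a\}$, and Lemma 6 applies. ∎

### Proof of Theorem 3: Sufficiency

Tilted objectives are implemented by (4). Let $\rho$ be confocal, and let $\mathcal N$ be the plane containing the inverses.

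For types $F,G,\dots$, write $f=\langle\phi,F\rangle$, $g=\langle\phi,G\rangle$, and so on. Then $f^TM_cg$ has the sign of $\rho(F\oplus G)-c$. In particular, no type has moment vector zero. Two dependent moment vectors are therefore positive multiples of each other, and the corresponding partners always tie.

*Step 1: two partners.* Let $g,g'$ be independent, and suppose that $\rho(F_0\oplus G)=\rho(F_0\oplus G')=c_0$. Every tie has positive value, since $G$ and $G'$ are not both $\delta_0$. We prove two claims.

(a) For some $d,d'>0$, the function $\ell=V_{c_0}[G']/d'-V_{c_0}[G]/d$ is a comparison function for $(G,G')$.

(b) If the two partners tie at $F$ with value $c'$, then $M_{c'}f$ is a positive multiple of $n=M_{c_0}f_0$.

Put $M=M_{c_0}$ and write $\mathcal N=\operatorname{span}\{M^{-1},C\}$. Near $c_0$, the matrix $M_c^{-1}$ is a positive multiple of $M^{-1}+\tau(c)C$, where $\tau$ is continuous and injective and $\tau(c_0)=0$. Choose the sign of $C$ so that $\tau$ increases.

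The function $\tau\mapsto f_0^T(M^{-1}+\tau C)^{-1}g$ is a polynomial of degree at most 2 divided by a determinant that is nonzero at $0$. It changes from positive to negative at $0$, so this zero is simple. Differentiating gives $d:=n^TCMg>0$. Similarly, $d':=n^TCMg'>0$.

With these constants, $\langle\ell,F\rangle=f^TM(g'/d'-g/d)$. This nonzero linear form in $f$ vanishes at $f_0=M^{-1}n$ and at $Cn$. These two vectors are independent, because $f_0^TMg=0\ne d$. So the kernel of the form is the plane $\mathcal Nn$.

The partners tie at $F$ with value $c'$ exactly when $f\in\mathbb R M_{c'}^{-1}n$. Every tie therefore has $\langle\ell,F\rangle=0$.

Conversely, the lines $\mathbb R M_{c'}^{-1}n$ move continuously and injectively with $c'$, so they sweep out an open subset of $\mathcal Nn\setminus\{0\}$. If $\langle\ell,F\rangle=0$, the ties on the segment from $F_0$ to $F$ thus form an open and closed set, and $F$ is a tie. Along this segment, $M_{c'}f$ is a continuously varying nonzero multiple of $n$. This proves (b).

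If $\langle\ell,F\rangle\ne0$, there is no tie at $F_\varepsilon=(1-\varepsilon)F_0+\varepsilon F$ for $0<\varepsilon\le1$. The implicit function theorem gives

$$\tau(\rho(F_\varepsilon\oplus G'))-\tau(\rho(F_\varepsilon\oplus G))=\varepsilon\langle\ell,F\rangle+o(\varepsilon).$$

The difference of the two values keeps its sign up to $\varepsilon=1$. This proves (a).

If a pair never ties, one partner is always better. In every case, then, $\{F:\rho(F\oplus G)\ge\rho(F\oplus G')\}$ is convex.

*Step 2: the tree of partners.* Fix a player and the other bids. Let $G_1,\dots,G_m$ be the supply laws of his possible sets of partners, and let $c$ be the value of losing. Put

$$\Phi_j(F)=\rho(F\oplus G_j),\qquad \Psi=\max_j\Phi_j,\qquad R_j=\{F:\Phi_j(F)=\Psi(F)\}.$$

Each $R_j$ is convex, each $\Phi_j$ is strictly increasing in stochastic dominance, and $\Psi(\delta_0)\le c$.

The vectors $g_j$ generate a pointed cone $Q\subset\mathbb R^3$. If $Q$ is a ray, attach $V_c[G_1]$ to every bundle containing him, or $u(x)=x$ if $c=0$. Assume from now on that $Q$ is not a ray, so that $\Psi>0$ and $c>0$.

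The nonzero form $g\mapsto f^TM_{\Psi(F)}g$ is nonpositive on $Q$. Its zeros in $Q$ form a face $Q(F)$ of dimension 1 or 2, and $F\in R_j$ exactly when $g_j\in Q(F)$. Choose one index on each extreme ray of $Q$, and call these indices *vertices*.

Let $W=\{\Psi\ge c\}$ and $W_0=\{\Psi=c\}$. Define a graph $\Gamma$ on the vertices $j$ for which $R_j$ meets $W$, with an edge $jk$ when $R_j\cap R_k$ meets $W$. Define $\Gamma_0\subset\Gamma$ in the same way from $W_0$.

Both graphs are connected. Any two types in $W$ are joined within $W$ by mixing each with the same large point mass. If $\Psi(\delta_0)=c$, then $W_0=\{\delta_0\}$. Otherwise, such a path is moved continuously into $W_0$ by mixing each of its points with the unique amount of $\delta_0$ that makes $\Psi=c$. The closed sets $R_j$ of the vertices cover these paths, which gives connectedness.

For an edge $jk$, let $\ell_{jk}$ be a comparison function for $(G_j,G_k)$, and call $H_{jk}=\{\Phi_j=\Phi_k\}$ its *wall*. By (b), $Q(F)$ is the same face throughout the wall. Hence

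$$\text{on }H_{jk},\text{ the optimal vertices are exactly }j\text{ and }k. \tag{8}$$

For every other vertex $i$ of $\Gamma$, the form $\langle\ell_{jk},\cdot\rangle$ therefore has a constant nonzero sign on the convex set $R_i$. Give $i$ that sign, give $j$ the negative sign, and give $k$ the positive sign.

The endpoints of any other edge are both optimal at some type off $H_{jk}$, so they have the same sign. Thus removing $jk$ disconnects $\Gamma$. It follows that $\Gamma$ is a tree, that $\Gamma_0$ is a subtree, and that

$$\langle\ell_{jk},F\rangle\le0\quad\text{if }F\in R_i\text{ and }i\text{ lies on }j\text{'s side of the edge }jk. \tag{9}$$

*Step 3: the contracts.* Every edge of $\Gamma_0$ has a tie of value $c$. By (a), and since $\Gamma_0$ is a tree, we can choose $\gamma_j>0$ for its vertices so that the contracts $u_j=\gamma_jV_c[G_j]$ differ by a comparison function along each of its edges. Extend outward to the rest of $\Gamma$ by $u_k=u_j+\ell_{jk}$.

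An index on the ray of a vertex of $\Gamma$ receives that vertex's contract. An index in the relative interior of the face spanned by an edge $jk$ receives $(u_j+u_k)/2$. The remaining indices are never optimal on $W$, and they receive the constant $-1$.

Let $F\in W$, and let $i$ be an optimal vertex. By (9), expected payments do not increase along any path in $\Gamma$ leading away from $i$. By (8), they decrease strictly at every step, except at a first step to a second optimal vertex. Hence the vertices of highest expected payment are exactly the optimal vertices. An averaged contract attains this payment exactly when both ends of its edge are optimal.

It remains to check that the highest expected payment has the sign of $\Psi(F)-c$.

- If $\Psi(F)=c$, the optimal vertices belong to $\Gamma_0$ and their expected payment is zero.
- If $\Psi(F)>c$, take the point of $W_0$ on the segment from $\delta_0$ to $F$, and a vertex $j\in\Gamma_0$ that is optimal there. Strict monotonicity gives $\Phi_j(F)>c$, so $\langle u_j,F\rangle>0$.
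- If $\Psi(F)<c$, every vertex of $\Gamma_0$ has negative expected payment. Consider an edge $jk$ outside $\Gamma_0$, with $j$ nearer to $\Gamma_0$. Its wall is convex, meets $W$ and misses $W_0$, so it lies in $\{\Psi>c\}$. The convex set $\{\Psi\le c\}$ therefore misses the wall, and it meets $R_i$ for $i\in\Gamma_0$. By (9), $\langle\ell_{jk},\cdot\rangle<0$ on this set. Expected payments thus decrease outward from $\Gamma_0$, and all are negative.

In every case, the options of highest expected payment are exactly those of highest value. ∎
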